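# Technical Note: A Deterministic Simplex Method with $O(n^{3/2}\log n)$ Pivots for Assignment Problems with Polynomially Bounded Integer Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic primal simplex algorithm for the $n\times n$ assignment problem that is shown only the arcs with negative reduced cost. From any alternating path basis, and for integer costs of magnitude at most $C$, it reaches an optimal basis in $O\big(n^{3/2}\sqrt{\log n\,\log(nC)}\big)$ pivots, degenerate ones included. Two variants accept arbitrary real costs. The first needs at most $3n\sqrt m$ pivots on a network with $m$ arcs. The second needs $O(\tau^{-1}n\log n)$ pivots if it is also shown the arcs whose reduced cost is at most $\tau$ times the magnitude of the most negative one, where $0<\tau\le1$. All three rules solve auxiliary problems on the arcs they have seen, so the improvement is in pivots and not in running time.

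---

This note shows that the primal simplex method can solve an $n\times n$ assignment problem with polynomially bounded integer costs in $O(n^{3/2}\log n)$ pivots. The pivot rule is deterministic, and it is *local* in the following sense. At each basis it is told the basic arcs, the arcs with negative reduced cost, and the values of those reduced costs. It may remember what it has been told, but it learns nothing else about the costs.

Hung [1983] proved a bound of $n^3\ln\Delta$ pivots, where $\Delta$ is the initial gap in objective value. Orlin [1985] obtained a strongly polynomial bound for Dantzig's rule, and Ahuja and Orlin [1992] obtained $O(n^2\log C)$ pivots by scaling. The smallest published bound we know for a primal simplex method is $\tfrac12n(n+3)-4$, due to Akgül [1993]. All of these rules are local. Balinski [1985] gave a quadratic bound for a dual method.

A different approach first computes an optimal solution and then steers the pivots toward it. Kukharenko and Sanità [2026] and Sanità [2026] do this for wider classes of linear programs. With such advance knowledge, Theorem 1 below would give $2n-1$ pivots. A local rule cannot compute the optimum in advance, because an arc of the optimal basis may stay hidden until late in the run. That is the difficulty addressed here.

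Our rule steers toward the best basis among the arcs seen so far. It takes a partial step when that step pays for its pivots in progress. When no partial step does, it takes the whole step, which either exposes many arcs of an optimal basis or leaves a small gap. Several ingredients are borrowed:

- The growing list of arcs comes from column generation and sifting (Bixby et al. [1992]).
- Counting the exposed members of an optimal basis follows Clarkson [1995].
- The halving of a threshold follows Ahuja and Orlin [1992].
- The square-root balance between two measures of progress recalls Hopcroft and Karp [1973].

## 1. THE ASSIGNMENT PROBLEM

Let $I$ be a set of $n\ge2$ origins, $J$ a set of $n$ destinations, and $E\subseteq I\times J$ a set of $m$ arcs. The problem is

$$\text{minimize }\sum_{(i,j)\in E}c_{ij}x_{ij}\quad\text{subject to}\quad\sum_jx_{ij}=1\ \ (i\in I),\qquad\sum_ix_{ij}=1\ \ (j\in J),\qquad x\ge0 .$$

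Like Hung, we use the alternating path (A-P) bases of Barr et al. [1977], which are the strongly feasible bases of Cunningham [1976]. An A-P basis rooted at origin 1 is a spanning tree in which origin 1 has degree one and every other origin has degree two. When an arc $(i,j)$ enters, the other arc at origin $i$ on the resulting circuit leaves. Barr et al. show that this is a valid simplex pivot and that it yields another A-P basis. We assume that a starting A-P basis is given.

Origin 1 is always a leaf, so its basic arc does not affect the reduced costs at the other origins. Once those are all nonnegative, entering the most negative arc at origin 1, if there is one, gives an optimal basis. We therefore remove origin 1 and its arcs, and add one to each final pivot count. From now on $I'=I\setminus\{1\}$, and a *tree* is a spanning tree on $I'\cup J$ in which every origin has degree two. The starting tree is $T_0$.

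Each tree $T$ determines node *heights* $y=y(T)$ by

$$y_i-y_j=c_{ij}\quad\text{for }(i,j)\in T,\qquad\qquad\sum_{i\in I'}y_i=\sum_{j\in J}y_j .$$

Up to sign these are the dual variables. The last equation fixes the additive constant, because $|J|=|I'|+1$. The reduced costs are $\bar c_{ij}(T)=c_{ij}-y_i+y_j$. An arc is *negative* if its reduced cost is negative, and its *violation* is then $-\bar c_{ij}(T)$. A tree without negative arcs is *optimal*.

Suppose that $(i,j)$ enters with violation $a$. Deleting the leaving arc splits $T$ in two. The part $S$ containing $i$ does not contain $j$. If $S$ has $p$ origins, it has $2p-1$ arcs and hence $p$ destinations. Lowering all heights in $S$ by $a$ therefore preserves the normalization and gives the heights of the new tree. In particular, **no pivot increases any height**.

For $r\in J$, an *$r$-matching* is a matching of $I'$ onto $J\setminus\{r\}$. Rooting $T$ at $r$ and pairing each origin with its child gives an $r$-matching $M_r(T)\subseteq T$. Every arc of $T$ belongs to some $M_r(T)$. For any $r$-matching $M$, the normalization gives

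$$\sum_{e\in M}\bar c_e(T)=c(M)-y_r(T). \tag{1}$$

Hence $y_r(T)=c(M_r(T))$, and integer costs give integer heights. Using $M_r(T)$ with $r\notin X$, we also obtain:

**(H)** Every proper subset $X$ of $J$ is adjacent in $T$ to at least $|X|$ origins.

A *list* is an arc set $K$ that contains the current tree $T$. Let $T^K\subseteq K$ be a tree at which no arc of $K$ is negative. Such a tree can be computed in polynomial time from the costs on $K$, for instance by applying Lemma 1 of Section 3 to a copy of $T$. By (1), $y_r(T^K)$ is the least cost of an $r$-matching in $K$. The *lag* of a node $v$ is

$$d_v=y_v(T)-y_v(T^K).$$

For every arc $(i,j)$,

$$\bar c_{ij}(T)=\bar c_{ij}(T^K)-d_i+d_j. \tag{2}$$

Destinations have nonnegative lag, since $M_r(T)\subseteq K$. Applying (2) to the arcs of $T$ gives

$$d_i\ge d_j\ge0\qquad\text{for }(i,j)\in T. \tag{3}$$

Thus, if all origins have lag zero, then all nodes do, and no arc of $K$ is negative at $T$.

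For the analysis, fix an optimal tree $T^*$ with heights $y^*$, and define the *gap*

$$G(T)=\sum_{i\in I'}\big(y_i(T)-y_i^*\big)=\sum_{r\in J}\big(y_r(T)-y_r^*\big).$$

Taking $K=E$ above shows that $G(T)\ge0$, and that $G(T)=0$ implies that $T$ is optimal. No pivot increases $G$. By (1),

$$y_r(T)-y_r^*=-\sum_{e\in M_r(T^*)}\bar c_e(T). \tag{4}$$

## 2. THE SIMPLEX ALGORITHM

The entering arcs are chosen by the following rule. It has a parameter $\theta\ge0$, and it keeps $K$ and $T^K$ fixed while it runs.

**Trim($\theta$).**

(a) If every destination has lag greater than $\theta$, fix $r\in J$ and enter negative arcs of $M_r(T^K)$, one at a time, until none remains.

(b) While some origin has lag greater than $\theta$, enter an arc $(i,j)\in T^K$ with $d_i>\theta\ge d_j$.

Write $U(\theta)=\{i\in I':d_i>\theta\}$. All ties are broken by index.

In this section the costs are integers. Let $\gamma\ge1$ be the largest violation at $T_0$. (If there is none, $T_0$ is optimal.) Set

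$$h=1+\frac12+\dots+\frac1{n-1},\qquad L=\lceil\log_2(n\gamma)\rceil,\qquad B=\Big\lceil2\sqrt{nh/L}\,\Big\rceil .$$

**A Local Simplex Algorithm for the Assignment Problem**

*Step 0 (initialization):* Let $K=T_0$ and $\varepsilon=2^L$.

*Step 1 (pricing):* If no arc is negative, stop. Otherwise add all negative arcs to $K$, and compute $T^K$ and the lags.

*Step 2 (partial step):* Look for $\theta\in\{0\}\cup\{d_i:i\in I'\}$ such that $U(\theta)\neq\emptyset$ and

$$\sum_{i\in U(\theta)}(d_i-\theta)\ \ge\ \varepsilon\,|U(\theta)|. \tag{5}$$

If there is one, apply Trim($\theta$) with the smallest such $\theta$ and return to Step 1.

*Step 3 (full step):* Otherwise apply Trim(0). After every $B$th full step, halve $\varepsilon$. Return to Step 1.

The algorithm is local. To see this, replace $c$ by $\bar c(T_0)$, which changes no reduced cost at any tree. The arcs of $T_0$ then have cost zero. The current tree always lies in $K$, so its heights can be computed from known costs. The cost of a newly listed arc is then recovered as $\bar c_{ij}+y_i-y_j$.

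We first bound the pivots in a single step.

**THEOREM 1.** *For arbitrary real costs, Trim($\theta$) is well defined, enters only negative arcs, and makes at most $2|U(\theta)|$ pivots, where $U(\theta)$ is taken at the start. At the end every lag is at most $\theta$. In particular, Trim(0) makes at most $2(n-1)$ pivots and ends at a tree with the same heights as $T^K$.*

*Proof.* All entering arcs belong to $K$, so (2) and (3) hold throughout. Lags never increase.

If part (a) is executed, then $U(\theta)=I'$ by (3). An arc can leave the tree only through a pivot at its own origin, and $M_r(T^K)$ has one arc at each origin. Hence part (a) makes at most one pivot at each origin. When it ends, (1) gives

$$0\le\sum_{e\in M_r(T^K)}\bar c_e(T)=y_r(T^K)-y_r(T)=-d_r .$$

So throughout part (b) the set $X=\{j\in J:d_j\le\theta\}$ is nonempty.

Suppose that some origin has lag greater than $\theta$. If $X=J$, either of its arcs in $T^K$ is eligible for part (b). Otherwise we apply (H) twice. At least $|X|$ origins are adjacent to $X$ in $T^K$. At least $n-|X|$ origins are adjacent to $J\setminus X$ in the current tree, and these have lag greater than $\theta$ by (3). There are only $n-1$ origins, so some origin is in both groups. This gives an arc $(i,j)\in T^K$ with $d_i>\theta\ge d_j$.

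By (2), this arc has reduced cost $d_j-d_i<0$, and after it enters we have $d_i=d_j\le\theta$. Each pivot of part (b) therefore removes an origin from $U(\theta)$ permanently. Once $U(\theta)$ is empty, (3) bounds the lags of the destinations as well. ∎

A partial step thus lowers $G$ by at least the left side of (5), which is at least $\varepsilon/2$ per pivot. The next theorem says what a full step achieves.

**THEOREM 2.** *Let a full step with list $K$ and threshold $\varepsilon$ end at the tree $T'$, and let $k$ be the number of arcs of $T^*$ that are negative at $T'$. Then none of these arcs belongs to $K$, and*

$$G(T')\le nhk\varepsilon .$$

*Proof.* Let $T$ be the tree before the step. We first claim that every lag at $T$ is less than $h\varepsilon$.

Order the lags of the origins as $\delta_1\ge\dots\ge\delta_{n-1}$, and put $\delta_n=0$. Let $A_s$ be the average of $\delta_1,\dots,\delta_s$. Step 2 rejected $\theta=\delta_{s+1}$, and $|U(\theta)|\le s$. Therefore

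$$s(A_s-\delta_{s+1})=\sum_{i\in U(\theta)}(d_i-\theta)<\varepsilon s\qquad(1\le s\le n-1),$$

where the inequality is trivial if $U(\theta)$ is empty. This gives $A_{n-1}<\varepsilon$ and

$$A_s-A_{s+1}=\frac{A_s-\delta_{s+1}}{s+1}<\frac{\varepsilon}{s+1}\qquad(1\le s\le n-2).$$

Adding these inequalities yields $\delta_1=A_1<h\varepsilon$. By (3) the same bound holds for the destinations, and the claim follows.

By Theorem 1, $T'$ has the same reduced costs as $T^K$, so no arc of $K$ is negative at $T'$. An arc $(i,j)\notin K$ was not negative at $T$, since Step 1 would have listed it. By (2),

$$\bar c_{ij}(T')=\bar c_{ij}(T)+d_i-d_j>-h\varepsilon .$$

Hence at most $k$ arcs of $T^*$ are negative at $T'$, each with violation less than $h\varepsilon$. Equation (4) gives $y_r(T')-y_r^*\le kh\varepsilon$ for each of the $n$ destinations $r$. Summing over $r$ completes the proof. ∎

**THEOREM 3.** *For integer costs and any starting A-P basis, the algorithm reaches an optimal basis in at most*

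$$10\,n\sqrt{nhL}+2n$$

*pivots. If $|c_{ij}|\le C$ for all arcs, with $C\ge1$, this is $O\big(n^{3/2}\sqrt{\log n\,\log(nC)}\big)$.*

*Proof.* Put $Q=\sqrt{nhL}$. Let *phase* $p$ be the part of the run in which $\varepsilon=\varepsilon_p=2^{L-p}$.

Whenever Step 2 is reached, $K$ contains a negative arc, so some origin has positive lag. Every step therefore makes at least one pivot. Lags are integers, so (5) holds with $\theta=0$ when $\varepsilon=1$. Consequently phase $L$ has no full steps and is the last possible phase.

The $k$ arcs counted in Theorem 2 lie outside $K$ and are added to it by the next Step 1. Since $T^*$ has $2(n-1)$ arcs, the values of $k$ over the whole run sum to at most $2(n-1)$.

*Full steps.* There are at most $BL$ full steps. There are also at most $2n-1$, because $k=0$ implies $G(T')=0$ and ends the run. If $L\le n$, then $BL\le2Q+L\le3Q$. If $L>n$, then $2n-1<2Q$. In both cases the full steps make at most $6(n-1)Q$ pivots.

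*Partial steps in phase 0.* By (4), $G(T_0)\le n(n-1)\gamma$. Each pivot of a partial step accounts for a decrease of at least $\varepsilon_0/2\ge n\gamma/2$ in $G$. These steps therefore make at most $2(n-1)$ pivots.

*Partial steps in later phases.* Suppose that phase $p$ is completed, and let $\kappa_p$ be the sum of $k$ over its $B$ full steps. One of these steps has $k\le\kappa_p/B$. By Theorem 2 and the monotonicity of $G$, phase $p+1$ starts with

$$G\le nh\varepsilon_p\kappa_p/B .$$

Its partial steps make at most $2G/\varepsilon_{p+1}\le4nh\kappa_p/B$ pivots. Summing over $p$ gives at most

$$\frac{8n(n-1)h}{B}\le4(n-1)Q$$

pivots.

Including the possible last pivot at origin 1, the total is at most $10(n-1)Q+2n-1$. Finally, $h\le1+\ln n$. A reduced cost is an alternating sum of fewer than $2n$ costs, so $\gamma\le2nC$. ∎

For $C=n^{O(1)}$ the bound is $O(n^{3/2}\log n)$, and it is $o(n^2)$ whenever $\log C=o(n/\log n)$. If no degenerate pivot is available at $T_0$, then $\gamma\le\Delta$, so $L$ can be bounded in terms of Hung's parameter.

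## 3. TWO VARIANTS FOR REAL COSTS

The bounds in this section do not depend on the costs. The following lemma is Dijkstra's algorithm in simplex form. The same mechanism underlies the stages of Akgül [1993], and we include a proof for completeness.

**LEMMA 1.** *Let the arc set $F$ contain the current tree and no negative arc, and let $e$ be a negative arc. If the most negative arc of $F\cup\{e\}$ is entered repeatedly, then after at most $n-1$ pivots no arc of $F\cup\{e\}$ is negative.*

*Proof.* Let pivot $s$ lower the node set $S_s$ by $a_s$, and put $Z_s=S_1\cup\dots\cup S_s$. We prove the following statements by induction on $s$.

1. The sets $S_1,\dots,S_s$ are disjoint, $Z_s$ is connected in the current tree, and $a_1\ge\dots\ge a_s$.
2. Every negative arc of $F\cup\{e\}$ joins an origin outside $Z_s$ to a destination in $Z_s$, and its violation is at most $a_s$.

The first pivot enters $e$, and both statements hold for $s=1$.

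Assume that they hold for $s$, and let $(i,j)$ enter next. Then $i\notin Z_s$, $j\in Z_s$ and $a_{s+1}\le a_s$. The leaving arc meets $i$, so after its deletion $Z_s$ remains connected and lies in the part containing $j$. Thus $S_{s+1}$ is disjoint from $Z_s$, and the entering arc joins the two sets. This proves statement 1.

The arc $e$ remains basic, because its origin lies in $Z_1$. Let $(p,q)\in F$ be negative after pivot $s+1$. It was not negative at the start, so $q$ has been lowered by more than $p$. In particular, $q\in Z_{s+1}$. There are two cases.

- If $q\in S_{s+1}$, then $q$ has been lowered by $a_{s+1}$ and every node of $Z_{s+1}$ by at least that much. Hence $p\notin Z_{s+1}$, and the violation is at most $a_{s+1}$.
- If $q\in Z_s$, then the arc was already negative before this pivot. So $p\notin Z_s$, and the violation was at most $a_{s+1}$. Had $p$ been in $S_{s+1}$, the pivot would have removed the violation. Hence $p\notin Z_{s+1}$, and the violation is unchanged.

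This proves statement 2. Each pivot adds a new origin to $Z_s$, so there are at most $n-1$ pivots. ∎

**THEOREM 4.** *For arbitrary real costs on a network with $m$ arcs, a deterministic local rule reaches an optimal basis from any A-P basis in at most $3n\sqrt m$ pivots.*

*Proof.* Start with $K=T_0$, and let $N$ denote the current set of negative arcs. While $|N|>\sqrt m$, add $N$ to $K$, compute $T^K$, and apply Trim(0). No arc of $K$ is negative at the start of such a round, so each round lists more than $\sqrt m$ new arcs. There are therefore at most $\sqrt m$ rounds, and by Theorem 1 they make at most $2(n-1)\sqrt m$ pivots.

Once $|N|\le\sqrt m$, freeze $N$ and let $F$ be its complement. Move the arcs of $N$ into $F$ one at a time, applying Lemma 1 whenever the arc being moved is negative. This uses only negative reduced costs and makes at most $(n-1)\sqrt m$ pivots. With the last pivot at origin 1, the total is at most $3n\sqrt m$. ∎

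The bound is $o(n^2)$ whenever $m=o(n^2)$. The last variant relaxes locality by allowing a pricing tolerance $\tau$. Let $\gamma(T)$ be the largest violation at the tree $T$.

**THEOREM 5.** *Let the costs be real, let $0<\tau\le1$, and start from any A-P basis with $K=T_0$. While the current tree $T$ has a negative arc, add to $K$ every arc with $\bar c_e(T)\le\tau\gamma(T)$, compute $T^K$, and apply Trim(0). Including the last pivot at origin 1, an optimal basis is reached in at most $2n(1+2\tau^{-1}\ln n)$ pivots.*

*Proof.* Fix $r\in J$ and consider a round that starts at $T$. Let $g$ and $g'$ be the numbers of arcs of $M_r(T^*)$ outside $K$ before and after the list is enlarged. At $T$, the arcs of $M_r(T^*)$ fall into three groups:

- The arcs listed earlier have nonnegative reduced cost.
- The $g-g'$ newly listed arcs have reduced cost at least $-\gamma(T)$.
- The remaining $g'$ arcs have reduced cost greater than $\tau\gamma(T)$.

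By (4), these reduced costs sum to at most zero. Hence $\tau g'\le g-g'$, that is, $g'\le g/(1+\tau)$.

Initially $g\le n-1$, and $\ln(1+\tau)\ge\tau/2$. So within $1+2\tau^{-1}\ln n$ rounds, either the run has ended or $K$ contains $M_r(T^*)$ for every $r$. In the latter case $y_r(T^K)=y_r^*$ for all $r$, and the Trim(0) of that round ends with $G=0$. Each round makes at most $2(n-1)$ pivots, and the bound follows. ∎

## 4. CONCLUSION

A deterministic rule that sees only improving arcs, and remembers them, needs fewer than quadratically many pivots for integer costs with $\log C=o(n/\log n)$, and for real costs with $m=o(n^2)$. Any fixed relative pricing tolerance reduces the count to $O(n\log n)$ for all real costs.

Each pivot is selected in polynomial time, but the rules solve auxiliary problems on their lists, and we claim no gain in running time over existing assignment algorithms. For dense networks with arbitrary real costs and no tolerance, our bound is still $O(n^2)$. We leave open whether a local rule can do better in that case, and whether the exponent $3/2$ in Theorem 3 can be lowered.
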